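\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newtheorem{Procedure}{Procedure}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\Y}{\mathfrak{Y}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\SK}{\mathcal{S}_{\kappa}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\NX}{n_{\mathrm x}}
\newcommand{\NY}{n_{\mathrm y}}
\newcommand{\NU}{n_{\mathrm u}}
\newcommand{\NP}{n_{\mathrm p}}

\begin{document}
\title{Approximate realizations by LPV state-space representations:\\
the price of static affine dependency in continuous time}
\author{Claude}
\date{Autonomous unpublished manuscript}
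\maketitle

\begin{abstract}
The paper determines how much accuracy can be lost when a reduced LPV model is required to depend statically and affinely on the scheduling. The plant is a continuous-time affine LPV system of any order, exponentially stable under arbitrary scheduling in a compact convex set. It is normalized to decay rate one, with input and output matrices bounded by one and state matrix bounded by $\kappa$. Suppose that some causal model with $r$ states approximates it to within $\varepsilon\le1$ in the induced $L^q$ norm, $1\le q<\infty$. This model may be nonlinear and time-varying, and it may use the entire past of the scheduling signal without spending states on it. It is shown that a constant projection then yields a stable affine model with at most $r$ states and error at most $c_r\,\varepsilon\,(\kappa\ln^2(\e^2/\varepsilon))^{r+1-1/q}$, where $c_r$ depends only on $r$. For $r\ge2$, $\kappa\ge32$ and small $\varepsilon$, the exponent is optimal. A counterpart for manifest behaviors is also proved. The input-output bound fails if the competing model can preview the scheduling, and it fails in discrete time.
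\end{abstract}

\section{Introduction}

\emph{Linear parameter-varying} (LPV) systems are linear systems whose coefficients are driven by a \emph{scheduling} signal \cite{TothBook,TothBehav}. The complexity of an LPV model has two parts: its number of states, and the way its coefficients depend on the scheduling. Control design favors state-space representations with \emph{static affine} dependence (\emph{LPV-SSA}). Modeling and model reduction often produce \emph{dynamic} dependence instead, where the coefficients involve derivatives or past values of the scheduling. A basic question of LPV realization theory is whether the richer dependence saves states.

\medskip\noindent\textbf{Prior work on minimality and motivation.}
Petreczky, T\'oth and Merc\`ere \cite{PTM} answered this question for exact realizations, building on \cite{TothBook,PTMKalman}. They showed that, under a regularity condition, a minimal LPV-SSA remains minimal among representations with meromorphic dynamic dependence. In this sense dimension cannot be traded for dependence.

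Low-order models are rarely exact, however. A generic LPV-SSA is minimal, and the result of \cite{PTM} gives no information about its approximations. It leaves open the possibility that a large LPV-SSA has a very accurate low-order model with dynamic dependence, while every LPV-SSA of the same low order is poor. Example~\ref{ex:dt} below shows that this does happen in discrete time, even under the regularity condition.

For linear time-invariant systems, the best attainable error is bounded from both sides in terms of Hankel singular values \cite{Glover}. For LPV and switched systems, there are upper bounds for balanced truncation \cite{Wood,PWL}, and there are methods based on moment matching \cite{Bastug} and on parameter-varying projections \cite{Theis}. Lower bounds can be obtained by fixing a scheduling signal and applying time-varying theory \cite{SR}, or by freezing the parameter \cite{UG}. In the frozen case, it is noted in \cite{UG} that a constant basis need not attain the lower bound. We are not aware of a result which bounds the error of the best LPV-SSA in terms of the error of the best model of the same order with unrestricted causal dependence.

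\medskip\noindent\textbf{Contribution.}
We prove such a bound and determine its exponent. We consider continuous-time LPV-SSAs on compact convex scheduling sets which are exponentially stable under arbitrarily fast scheduling. They are normalized as in Definition~\ref{def:class}, with stiffness $\kappa$. Errors are induced $L^q$ norms, $1\le q<\infty$.
\begin{itemize}
\item If a causal, possibly nonlinear model of order $r$ has error at most $\varepsilon\le1$, then a stable LPV-SSA of order at most $r$ has error at most $c_r\varepsilon(\kappa\ln^2(\e^2/\varepsilon))^{r+1-1/q}$. The constant is independent of the order of the plant and of the numbers of inputs, outputs and scheduling variables. Quadratic stability is not assumed.
\item For $r\ge2$, $\kappa\ge32$ and small $\varepsilon$, the loss factor is attained up to a constant and a power of its own logarithm. For the $L^2$ gain and fixed $r$ and $\kappa$, the worst-case loss is therefore $(\ln(1/\varepsilon))^{2r+1-o(1)}$.
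\item If along each scheduling signal the free responses are close to those of some linear time-varying system of order $r$, then a single LPV-SSA of order at most $r$ approximates the entire manifest behavior. An explicit procedure constructs it.
\end{itemize}
We also show that causality is essential in the first statement: a model with three states and preview of the scheduling can outperform all LPV-SSAs with three states by an arbitrary power of the error.

The main step is a quantitative, dimension-free version of the revealing scheduling signals of \cite{PTM}, which go back to the universal inputs of \cite{Sussmann}. Two further tools are borrowed from approximation theory: greedy selection of subspaces in a normed space \cite{DPW}, and the use of the Borsuk--Ulam theorem to bound nonlinear methods from below \cite{DHM}.

\medskip\noindent\textbf{Outline.}
Section~\ref{sec:pre} defines the classes of models and formulates the problem. Section~\ref{sec:main} states the results, and Section~\ref{sec:proofs} proves them.

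\section{Preliminaries}\label{sec:pre}

An LPV-SSA is a system
\begin{equation}\label{eq:ssa}
\Sigma\ \left\{\begin{aligned}
\dot x(t)&=A(p(t))x(t)+B(p(t))u(t),\\
y(t)&=C(p(t))x(t)+D(p(t))u(t),
\end{aligned}\right.\qquad t\ge0,
\end{equation}
with $x(t)\in\R^{\NX}$, $u(t)\in\R^{\NU}$, $y(t)\in\R^{\NY}$ and $p(t)\in\PP\subset\R^{\NP}$, where $A,B,C,D$ are affine functions on $\PP$. Its order is $\NX$. Throughout, $\PP$ is compact and convex with non-empty interior, so the regularity condition of \cite{PTM} holds. Boldface letters denote values of signals. Inputs and scheduling signals are piecewise continuous, and no rate bound is imposed.

We write $\Y_{\Sigma,x}(u,p)$ for the output from the initial state $x$, and $\Phi_p(t,s)$ for the transition matrix. The \emph{manifest behavior} of $\Sigma$ is the set of all triples $(\Y_{\Sigma,x}(u,p),u,p)$. We call $\Sigma$ \emph{stable} if $\Phi_p(t,0)$ decays exponentially, uniformly in $p$.

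The spaces $\R^{\NU}$ and $\R^{\NY}$ carry the Euclidean norm. The $L^q$ norm of a signal is $\|\cdot\|_q$, and $1/q+1/q'=1$. Unless stated otherwise, $1\le q<\infty$. The constants hidden in $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on the reduced order $r$.

\begin{definition}\label{def:class}
For $\kappa\ge1$, the class $\SK$ consists of all LPV-SSAs, of any dimensions and on any $\PP$, whose state space has a norm $|\cdot|$ such that, in the induced norms,
\begin{equation}\label{eq:class}
|\e^{tA(\bp)}|\le\e^{-t},\quad |A(\bp)|\le\kappa,\quad |B(\bp)|\le1,\quad |C(\bp)|\le1\qquad(\bp\in\PP,\ t\ge0).
\end{equation}
\end{definition}

Approximating $p$ by piecewise constant signals shows that \eqref{eq:class} implies $|\Phi_p(t,s)|\le\e^{-(t-s)}$. Conversely, every stable LPV-SSA can be normalized. Suppose that $|\Phi_p(t,0)|_2\le c\,\e^{-\alpha t}$ in the Euclidean norm $|\cdot|_2$. Then the norm $\sup_{p,t}\e^{\alpha t}|\Phi_p(t,0)x|_2$ and a rescaling of time, input and output give \eqref{eq:class} with $\kappa=c\max_{\bp}|A(\bp)|_2/\alpha$. Thus $\kappa$ measures stiffness.

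The next definition describes the models with which LPV-SSAs will be compared.

\begin{definition}\label{def:model}
Let $\M$ assign a measurable output $\M(u,p)$ to each input $u$ and each smooth scheduling signal $p$. It is a \emph{causal model of order $r$} if, for all $T>0$ and all smooth $p$, there is a map $\pi_{T,p}$ from the inputs vanishing after $T$ to $\R^r$ such that:
\begin{itemize}
\item[(M1)] $\pi_{T,p}$ is continuous on each finite-dimensional space of inputs;
\item[(M2)] if $\pi_{T,p}(u)=\pi_{T,p}(\tilde u)$, then $\M(u,p)=\M(\tilde u,p)$ almost everywhere on $(T,\infty)$;
\item[(M3)] $\pi_{T,p}$ depends on $p$ only through $p|_{[0,T]}$.
\end{itemize}
If only (M1) and (M2) are required, then $\M$ is a \emph{model of order $r$ with preview}. The \emph{error} of $\M$ with respect to $\Sigma$ is the supremum of $\|\Y_{\Sigma,0}(u,p)-\M(u,p)\|_q/\|u\|_q$ over all smooth $p$ and all $u$ with $0<\|u\|_q<\infty$.
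\end{definition}

For instance, every system
\[
\dot z(t)=f\bigl(t,z(t),u(t),p|_{[0,t]}\bigr),\qquad y(t)=h\bigl(t,z(t),u(t),p|_{[0,t]}\bigr),\qquad z(0)=0\in\R^r,
\]
whose solutions exist, are unique and depend continuously on $u$ is a causal model, with $\pi_{T,p}(u)=z(T)$. As is usual for dynamic dependence, memory which is driven by $p$ alone is not counted in the order. The class contains those meromorphic representations of \cite{TothBook} which are well posed along all smooth scheduling signals.

An LPV-SSA on the same set $\PP$, started at zero, is also a causal model. Its error does not change if $p$ ranges over all piecewise continuous signals. Indeed, by convexity of $\PP$, every such signal is an almost everywhere limit of smooth $\PP$-valued signals. These can be taken constant, with prescribed values, near finitely many given times. The states then converge locally uniformly, the outputs converge almost everywhere, and Fatou's lemma applies. We refer to this argument as \emph{smoothing}.

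\begin{definition}
For a constant projection $\Pi$ of $\R^{\NX}$, the LPV-SSA $\Sigma_\Pi$ has state space $\operatorname{im}\Pi$ and equations
\[
\dot{\hat x}=\Pi\bigl(A(p)\hat x+B(p)u\bigr),\qquad \hat y=C(p)\hat x+D(p)u .
\]
\end{definition}

The exact theory of \cite{PTM} also covers discrete time, provided that $A(\bp)$ is invertible. The following example shows that an exact theory need not have an approximate counterpart.

\begin{example}\label{ex:dt}
Let $\PP=[-1,1]$, and consider the discrete-time LPV-SSA with states $x^1,\dots,x^N\in\R^2$ given by
\[
x^1(t+1)=\tfrac12x^N(t)+\begin{bmatrix}1\\p(t)\end{bmatrix}u(t),\qquad
x^{i+1}(t+1)=\tfrac12x^i(t),\qquad y(t)=\begin{bmatrix}1&p(t)\end{bmatrix}x^1(t).
\]
For every $N$ we have $|A|_2=1/2$ and $|A^{-1}|_2=2$. The causal one-state model $z(t+1)=u(t)$, $y(t)=(1+p(t)p(t-1))z(t)$ has $\ell^q$ error at most $2\sum_{k\ge1}2^{-kN}\le2^{2-N}$.

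On the other hand, as $p(0)$ and $p(1)$ range over $\{-1,1\}$, the impulse responses of the plant at time $1$ form the matrix $2I_2$. Those of a one-state LPV-SSA form a matrix of rank at most one. Such a matrix is not strictly diagonally dominant, so it differs from $2I_2$ by at least $1$ in some entry. Hence every one-state LPV-SSA has error at least $1$, for every $N$.
\end{example}

\noindent\textbf{Problem formulation.} We study the following questions in continuous time.

\textbf{(1)} If $\Sigma$ has an accurate causal model of order $r$, does it have an accurate LPV-SSA model of order $r$, however large $\NX$ is?

\textbf{(2)} How much accuracy is lost in the worst case?

\textbf{(3)} Is there a corresponding result for manifest behaviors, where the initial state is free?

\textbf{(4)} Does preview of the scheduling change the answer to (1)?

\section{Main results}\label{sec:main}

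We take the four questions in turn. All proofs are deferred to Section~\ref{sec:proofs}.

\subsection{Static affine vs.\ dynamic dependence}

For $0<\varepsilon\le1$, put
\[
L=\ln(\e^2/\varepsilon),\qquad Z=\kappa L^2,\qquad \gamma=r+1-\frac1q .
\]

\begin{theorem}\label{th:upper}
For each $r\ge0$ there is a constant $c_r$ with the following property. Suppose that $\Sigma\in\SK$ has a causal model of order $r$ with error at most $\varepsilon\in(0,1]$. Then there is a constant projection $\Pi$ of rank at most $r$ such that $\Sigma_\Pi$ is stable and has error at most
\[
c_r\,Z^{\gamma}\,\varepsilon .
\]
\end{theorem}

Thus nonlinearity, time variation and unlimited memory of the scheduling, taken together, improve on constant projections by a factor which is polynomial in the stiffness and logarithmic in the accuracy. Both effects occur, with exactly these exponents.

\begin{theorem}\label{th:lower}
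For each $r\ge2$ there is a constant $c_r$ with the following property. For every $\kappa\ge32$ and $0<\varepsilon\le\kappa^{-c_r}$ there is $\Sigma\in\SK$, with $\NP=2$, $\NU=1$ and $\NY=r$, such that
\begin{itemize}
\item $\Sigma$ has a causal model of order $r$, linear in $u$, with error at most $\varepsilon$;
\item every LPV-SSA of order at most $r$ has error at least $c_r^{-1}\,(Z/\ln^2Z)^{\gamma}\,\varepsilon$.
\end{itemize}
\end{theorem}

The LPV-SSAs in the second item need not be stable or normalized, and they need not be projections of $\Sigma$. The coefficients of the model in the first item are produced by a filter driven by $p$. We do not claim sharpness against the smaller class of meromorphic representations.

\subsection{Manifest behaviors and approximate minimization}

The projections are produced by the following pivoted Krylov procedure. It takes an order $r$, a norm $\|\cdot\|$ on the state space, and numbers $0<\mu\le K$ such that
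\begin{equation}\label{eq:Kmu}
\|A(\bp)\|\le K,\qquad\|\e^{tA(\bp)}\|\le\e^{-\mu t}\qquad(\bp\in\PP,\ t\ge0).
\end{equation}

\begin{Procedure}[Approximate reachability reduction]\label{proc}
Put $m=2^{r+1}$, $\Gamma=8(r+1)mK/\mu$ and $V_0=\{0\}$. For $j=0,\dots,r$, let $d_j(x)$ be the $\|\cdot\|$-distance from $x$ to $V_j$, and set
\[
S_j=\{B(\bp)\bu:\bp\in\PP,\ |\bu|\le1\}\cup\{K^{-1}A(\bp)v_i:\bp\in\PP,\ 1\le i\le j\},\qquad h_{j+1}=\max_{x\in S_j}d_j(x).
\]
If $h_{j+1}=0$, stop and put $k=j$. Otherwise, let $v_{j+1}$ be a maximizer minus a nearest point to it in $V_j$, and put $V_{j+1}=V_j+\R v_{j+1}$.

If no stop occurs, choose $k\in\{0,\dots,r\}$ so as to minimize $\Gamma^kh_{k+1}$. In either case, return a projection $\Pi$ onto $V_k$ with $\|\Pi\|\le r$. Such a projection exists by Auerbach's lemma.
\end{Procedure}

Applied to the dual pair $(A^\top,C^\top)$, this is an approximate form of the observability reduction used in \cite{PTM}. It approximates the whole manifest behavior.

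\begin{theorem}\label{th:behav}
Let $\Sigma\in\SK$. Let $\Pi^\top$ be returned by Procedure~\ref{proc} for $(A^\top,C^\top)$, with the norm dual to $|\cdot|$, $K=\kappa$ and $\mu=1$. Then $\Sigma_\Pi$ is stable and has order at most $r$.

Let $\varepsilon\ge0$. Suppose that for every smooth $p$ and every $T>0$ there is a subspace $\mathcal W\subset L^q([0,T],\R^{\NY})$ of dimension at most $r$ such that, for all $x$, the free response $\Y_{\Sigma,x}(0,p)|_{[0,T]}$ is within distance $\varepsilon|x|$ of $\mathcal W$. Then, for all $x$, all $u\in L^q$ and all $p$,
\[
\|\Y_{\Sigma,x}(u,p)-\Y_{\Sigma_\Pi,\Pi x}(u,p)\|_q\le c_r\,\kappa^{r+1/q}\,\varepsilon\,(|x|+\|u\|_q),
\]
where $c_r$ depends only on $r$.
\end{theorem}

One may take for $\mathcal W$ the free responses of any linear time-varying system of order $r$. That system and its initial state may be chosen with knowledge of the entire signal $p$. The conclusion replaces these choices by one LPV-SSA and one constant state map.

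\begin{rem}
The projection in Theorem~\ref{th:behav} does not depend on $\varepsilon$ or $q$. Suppose that $|\cdot|$ is a quadratic norm and that $\PP$ is a polytope. Then the maxima in Procedure~\ref{proc} are attained at vertices, $\Pi$ can be taken orthogonal, and only orthogonalization and singular value decompositions are needed. Theorem~\ref{th:upper} uses a norm defined by a supremum over scheduling signals, and we do not claim that this norm can be computed efficiently. The constants have not been optimized: the proofs of Theorems~\ref{th:upper} and~\ref{th:behav} give $\ln c_r=O((r+1)^4)$, with an absolute implied constant.
\end{rem}

\subsection{Preview of the scheduling}

Theorem~\ref{th:upper} is false without (M3). It does not even survive with $\varepsilon$ replaced by a universal power of $\varepsilon$.

\begin{theorem}\label{th:preview}
For every $\theta\in(0,1]$ there are $\kappa$, positive numbers $\varepsilon_n\to0$, and single-input single-output systems $\Sigma_n\in\SK$ with $\NX=n$ and $\NP=2n-1$, such that the following holds for all large $n$. The system $\Sigma_n$ has a model of order $3$ with preview, linear in $u$, with error at most $\varepsilon_n$. Every LPV-SSA of order at most $3$ has error at least $\varepsilon_n^{\theta}$.
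\end{theorem}

This does not conflict with Theorem~\ref{th:behav}. The hypothesis of that theorem concerns all initial states, whereas a model with preview only has to reproduce the states which are reached along the given signal.

\subsection{Relationship with the exact theory}

The case $\varepsilon=0$ of Theorem~\ref{th:behav} needs no stability assumption. Indeed, replacing $A$ by $A-\alpha I$ for a large $\alpha$, and scaling $B$ and $C$, brings any LPV-SSA into some $\SK$. This changes neither observability nor the dimension of the space of free responses.

Suppose that, along every smooth $p$, the behavior of $\Sigma$ has a linear time-varying realization of order $r$. For the normalized system, Theorem~\ref{th:behav} gives $\Y_{\Sigma,x}=\Y_{\Sigma_\Pi,\Pi x}$, so all states in $\ker\Pi$ are unobservable. Hence an observable $\Sigma$ has $\NX\le r$. This is the lower bound on the order in \cite[Theorems 2 and 4]{PTM}, for continuous time, compact $\PP$, and competing representations which are defined along all smooth signals. The proofs below do not use that result.

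\section{Proofs of the results}\label{sec:proofs}

\subsection{Auxiliary results: residuals and revealing scheduling}

In this subsection we assume only \eqref{eq:Kmu}, and we allow $q=\infty$. The notation is that of Procedure~\ref{proc}, and state-valued signals are measured in $\|\cdot\|$. For the state $\hat x$ of $\Sigma_\Pi$ with $\hat x(0)=0$, define the \emph{residual}
\[
\rho=(I-\Pi)\bigl(A(p)\hat x+B(p)u\bigr).
\]
The state $x$ of $\Sigma$ with $x(0)=0$ then satisfies
\begin{equation}\label{eq:duhamel}
x(t)-\hat x(t)=\int_0^t\Phi_p(t,s)\rho(s)\,ds .
\end{equation}
We show that $h_{r+1}$ controls $\rho$, and that a single scheduling signal reaches $r+1$ independent directions whose size is proportional to $h_{r+1}$.

In Lemmas~\ref{lem:flag}--\ref{lem:reveal} we assume that the procedure does not stop early, and we use the seminorms
\[
\xi_j(x)=d_j(x)/h_{j+1},\qquad 0\le j\le r .
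\]
A maximum over an empty set is zero.

\begin{lemma}\label{lem:flag}
We have $h_1\ge\dots\ge h_{r+1}$, and the following hold.
\begin{itemize}
\item[(a)] If $v=\sum_{i=1}^jc_iv_i$ and $j\le r+1$, then $\sum_i|c_i|\le2^j\max_{i<j}\xi_i(v)$.
\item[(b)] If $j\le r$ and $v$ is a nearest point to $x$ in $V_j$, then $\xi_j(A(\bp)v)\le mK\max_{i<j}\xi_i(x)$. Moreover, $\xi_j(B(\bp)\bu)\le|\bu|$.
\end{itemize}
\end{lemma}

\begin{proof}
By construction, $\|v_j\|=d_{j-1}(v_j)=h_j$. An element of $S_j$ either lies in $S_{j-1}$ or has norm at most $\|v_j\|$. Hence $h_{j+1}\le h_j$.

For (a), we have
\[
|c_i|h_i=d_{i-1}\Bigl(\sum_{l\le i}c_lv_l\Bigr)\le d_{i-1}(v)+\sum_{l>i}|c_l|h_l .
\]
Thus $|c_i|\le\xi_{i-1}(v)+\sum_{l>i}|c_l|$, and (a) follows by downward induction on $i$.

For (b), the definition of $h_{j+1}$ gives the bound for $B$, and it gives $\xi_j(A(\bp)v_i)\le K$ for $i\le j$. For $i<j$ we also have $d_i(v)\le d_i(x)+d_j(x)\le2d_i(x)$. Now apply (a).
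\end{proof}

\begin{lemma}\label{lem:res}
The system $\Sigma_\Pi$ is stable, and $\|\rho\|_q\le2(r+1)\Gamma^rh_{r+1}\|u\|_q$ for all $u$ and $p$.
\end{lemma}

\begin{proof}
The choice of $k$ gives
\begin{equation}\label{eq:gap}
h_{k+1}/h_{j+1}\le\Gamma^{j-k}\qquad(0\le j\le r).
\end{equation}
Since $I-\Pi$ vanishes on $V_k$, we also have
\begin{equation}\label{eq:proj}
\|(I-\Pi)x\|\le(r+1)h_{k+1}\xi_k(x).
\end{equation}

Let $\dot x=A(p)x+f$. Fix a time $t$ at which this equation holds, and let $v$ be a nearest point to $x(t)$ in $V_j$. As $\delta\downarrow0$,
\[
x(t+\delta)=v+\e^{\delta A(p(t))}(x(t)-v)+\delta\bigl(A(p(t))v+f(t)\bigr)+o(\delta).
\]
By \eqref{eq:Kmu} and Lemma~\ref{lem:flag}(b), it follows that almost everywhere
\begin{equation}\label{eq:dini}
\frac{d}{dt}\xi_j(x)\le-\mu\,\xi_j(x)+mK\max_{i<j}\xi_i(x)+\xi_j(f).
\end{equation}

For stability, let $k\ge1$ and $v\in V_k$. By \eqref{eq:proj}, Lemma~\ref{lem:flag} and \eqref{eq:gap},
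\[
\|(I-\Pi)A(\bp)v\|\le(r+1)mK\frac{h_{k+1}}{h_k}\|v\|\le\frac\mu8\|v\| .
\]
Hence \eqref{eq:dini} with $j=0$ shows that the free motions of $\Sigma_\Pi$ decay at rate at least $7\mu/8$.

For the residual, take all $L^q$ norms on a finite interval $[0,T]$, and put
\[
R=\|\rho\|_q,\qquad a_j=\|\xi_j(\hat x)\|_q,\qquad b_j=\|u\|_q+mK\sum_{i<j}a_i,\qquad G=2mK/\mu .
\]
The state $\hat x$ satisfies \eqref{eq:dini} with $f=B(p)u-\rho$. Young's convolution inequality gives $\mu a_j\le b_j+R/h_{j+1}$. Therefore
\[
b_{j+1}=b_j+mKa_j\le G\,(b_j+R/h_{j+1}).
\]
By \eqref{eq:proj} and Lemma~\ref{lem:flag}(b), $R\le(r+1)h_{k+1}b_k$. Iterating the recursion and using \eqref{eq:gap}, we obtain
\[
R\le(r+1)G^kh_{k+1}\|u\|_q+(r+1)R\sum_{j<k}(G/\Gamma)^{k-j}.
\]
Since $G/\Gamma=1/(4(r+1))$, the last term is at most $R/3$. Finally, $G^kh_{k+1}\le\Gamma^kh_{k+1}\le\Gamma^rh_{r+1}$. Letting $T\to\infty$ completes the proof.
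\end{proof}

By a \emph{test signal} we mean a smooth $p:[0,T]\to\PP$ which is constant near both endpoints.

\begin{lemma}\label{lem:reveal}
There are a test signal on some interval $[0,T]$ and an $(r+1)$-dimensional space of piecewise constant inputs on $[0,T]$ such that, for every $u$ in this space, the state reached from zero satisfies
\[
\|x(T)\|\gtrsim K^{-1/q'}h_{r+1}\|u\|_q .
\]
\end{lemma}

\begin{proof}
We pass to a norm in which the scales $h_j$ disappear:
\[
\|x\|_h=\max_{0\le j\le r}\xi_j(x)\le\|x\|/h_{r+1}.
\]
Put $M=2mK$ and $\tilde A=A/M$. By Lemma~\ref{lem:flag},
\begin{equation}\label{eq:graded}
\|\tilde A(\bp)\|_h\le1,\qquad\|B(\bp)\bu\|_h\le|\bu|,\qquad\|v_i\|_h=1,\qquad\Bigl\|\sum_{i=1}^{r+1}c_iv_i\Bigr\|_h\ge\frac1m\sum_i|c_i| .
\end{equation}
For the first inequality, write $Ax=A(x-v)+Av$ with $v$ nearest to $x$ in $V_j$. This gives $\xi_j(Ax)\le(m+1)K\|x\|_h$. All distances in this proof refer to $\|\cdot\|_h$. Let $W$ be any subspace of dimension at most $r$.

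\emph{Step 1: some short product is far from $W$.}
Call $\tilde A(\bp_l)\cdots\tilde A(\bp_1)B(\bp_0)\bu$, with $|\bu|\le1$, a \emph{word} of length $l$. We have $v_{j+1}=s-v$, where $v\in V_j$ and $s$ is either $B(\bp)\bu$ or $2m\tilde A(\bp)v_i$ with $i\le j$. By \eqref{eq:graded}, $\|v\|_h\le2m+1$, so the coefficients of $v$ in $v_1,\dots,v_j$ have absolute sum at most $m(2m+1)$. By induction, $v_{j+1}$ is a linear combination of words of length at most $j$ whose coefficients have absolute sum $O(1)$.

Some $v_i$ has distance at least $1/m$ from $W$. Otherwise, choose $w_i\in W$ with $\|v_i-w_i\|_h<1/m$ for $i=1,\dots,r+1$, and a relation $\sum c_iw_i=0$ with $\sum|c_i|=1$. This contradicts the last inequality in \eqref{eq:graded}. Consequently, some word of length $l\le r$ has distance at least $\beta$ from $W$, where $\beta\in(0,1]$ depends only on $r$.

\emph{Step 2: a short scheduling moves $W$ away from an input direction.}
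Put $\tau=2^{-r-1}\beta$. In the word from Step 1, replace each factor $\tilde A(\bp_i)$ by $(I-\e^{-\tau\tilde A(\bp_i)})/\tau$. Each factor changes by at most $\tau$, so the word changes by at most $(1+\tau)^r-1\le\beta/2$. Now expand the product. One of the $2^l$ resulting vectors $\Psi^{-1}B(\bp_0)\bu$ has distance at least $(\tau/2)^r\beta/2$ from $W$.

Here $\Psi$ is a product of at most $r$ factors $\e^{\tau\tilde A(\bp_i)}$. It is thus the transition matrix of a piecewise constant scheduling, and $\|\Psi^{-1}\|_h\le\e^r$. Hence $B(\bp_0)\bu$ has distance at least
\[
4\sigma:=\e^{-r}(\tau/2)^r\beta/2
\]
from $\Psi W$. The vector $\bar b=\sigma^{-1}\int_0^\sigma\e^{-s\tilde A(\bp_0)}B(\bp_0)\bu\,ds$ is within $2\sigma$ of $B(\bp_0)\bu$. Therefore $\|\bar b\|_h\le2$, and $\bar b$ has distance at least $2\sigma$ from $\Psi W$.

\emph{Step 3: induction.}
Let $0\le j\le r$. Suppose that we have a piecewise constant scheduling and $j$ input pulses such that the map $X_j$ from pulse amplitudes $c\in\R^j$ to the final state satisfies $\|X_jc\|_h\gtrsim|c|_1$. For $j=0$ this is vacuous.

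Apply Step 2 to $W=\operatorname{im}X_j$. Append the scheduling which generates $\Psi$, with zero input. Then append $\bp_0$ for time $\sigma/M$, with input $c'(M/\sigma)\bu$. The new final state is $\e^{\sigma\tilde A(\bp_0)}z$, where $z=\Psi X_jc+c'\bar b$. We have
\[
2\sigma|c'|\le\|z\|_h,\qquad \e^{-r}\|X_jc\|_h\le\|z\|_h+2|c'|,\qquad\|z\|_h\le\e\,\|\e^{\sigma\tilde A(\bp_0)}z\|_h .
\]
So the induction hypothesis holds for $j+1$.

After $r+1$ steps, $\|x(T)\|\gtrsim h_{r+1}|c|_1$, while $\|u\|_q\le(M/\sigma)^{1/q'}|c|_1$. The space of inputs is finite-dimensional, and $x(T)$ depends continuously on $p\in L^1$. Hence the bound persists, with half the constant, for a nearby test signal.
\end{proof}

\begin{corollary}\label{cor:core}
The system $\Sigma_\Pi$ is stable. Suppose that, for every test signal, every $(r+1)$-dimensional space of piecewise constant inputs contains some $u$ with $\|u\|_q=1$ and $\|x(T)\|\le\delta$. Then, for all $u$ and $p$,
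\[
\|\rho\|_q\lesssim(K/\mu)^rK^{1/q'}\delta\,\|u\|_q .
\]
\end{corollary}

\begin{proof}
If the procedure stops early, then $V_k$ is invariant under every $A(\bp)$ and contains the range of every $B(\bp)$. In that case $\rho=0$, and $\Sigma_\Pi$ is a restriction of $\Sigma$. Otherwise, Lemma~\ref{lem:res} applies, and under the stated hypothesis Lemma~\ref{lem:reveal} gives $h_{r+1}\lesssim K^{1/q'}\delta$.
\end{proof}

\subsection{Upper bound: proof of Theorem~\ref{th:upper}}

An accurate model only controls the state as seen from the output. We therefore construct a norm which reflects the output and also satisfies \eqref{eq:Kmu}. Put $\mu=1/L\le1/2$ and
\[
|x|_{\mathrm o}=\sup_p\|\Y_{\Sigma,x}(0,p)\|_q,\qquad
\|x\|=\sup_p\|\e^{\mu t}\,\Y_{\Sigma,x}(0,p)\|_q+\varepsilon|x| .
\]
By \eqref{eq:class}, $|\Y_{\Sigma,x}(0,p)(t)|\le\e^{-t}|x|$. On $[0,L]$ the weight $\e^{\mu t}$ is at most $\e$. The part of the weighted output on $[L,\infty)$ has norm at most $2\e^{1-L}|x|\le\varepsilon|x|$. Thus
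\begin{equation}\label{eq:norms}
\varepsilon|x|\le\|x\|\le3|x|,\qquad\|x\|\le3|x|_{\mathrm o}+2\varepsilon|x| .
\end{equation}

\emph{Verification of \eqref{eq:Kmu}.}
Prefixing a constant piece to the scheduling signal shows that $\|\e^{tA(\bp)}x\|\le\e^{-\mu t}\|x\|$. Let $d=\lceil L\rceil$ and $\tau=d/(\e^2\kappa)$. Let $Q(t)$ be the Taylor polynomial of degree $d$ of $\e^{tA(\bp)}x$ at zero. For $0\le t\le\tau$, the integral form of the remainder gives
\[
|\e^{tA(\bp)}x-Q(t)|\le\frac{(\kappa\tau)^{d+1}}{(d+1)!}|x|\le\e^{-d-1}|x|\le\frac\varepsilon3|x| .
\]
By \eqref{eq:norms}, $\|Q(t)\|\le2\|x\|$ on $[0,\tau]$.

Markov's inequality states that the derivative of a real polynomial of degree at most $d$ is bounded on $[0,\tau]$ by $2d^2/\tau$ times its maximum modulus there. Applying it to linear functionals of $Q$, we get
\[
\|A(\bp)x\|=\|Q'(0)\|\le4\e^2\kappa d\,\|x\|\le45\kappa L\,\|x\| .
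\]
Hence \eqref{eq:Kmu} holds with $K=45\kappa L$, and $K/\mu=45Z$. Let $\Pi$ be returned by Procedure~\ref{proc}.

\emph{Use of the causal model.}
Fix a test signal $p$ on $[0,T]$ and an $(r+1)$-dimensional space of piecewise constant inputs, extended by zero after $T$. By (M3), all smooth extensions of $p$ have the same state map $\pi$ at time $T$. By (M1) and the Borsuk--Ulam theorem, the space contains some $u$ with $\|u\|_q=1$ and $\pi(u)=\pi(-u)$.

Take any smooth extension of $p$. By (M2), the outputs of the model for $u$ and $-u$ coincide after $T$. The outputs of $\Sigma$ after $T$ are $y$ and $-y$, where $y$ is the free response from $x(T)$. The triangle inequality gives $2\|y\|_q\le2\varepsilon$. Since $u$ does not depend on the extension, smoothing yields $|x(T)|_{\mathrm o}\le\varepsilon$.

Moreover, $|x(T)|\le1$ by \eqref{eq:class} and H\"older's inequality. Thus $\|x(T)\|\le5\varepsilon$, and Corollary~\ref{cor:core} applies with $\delta=5\varepsilon$.

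\emph{The output error.}
By \eqref{eq:duhamel} and H\"older's inequality,
\[
|y(t)-\hat y(t)|^q\le\mu^{1-q}\int_0^t\bigl|\e^{\mu(t-s)}C(p(t))\Phi_p(t,s)\rho(s)\bigr|^q\,ds .
\]
Integrate over $t$, exchange the integrals, and use the definition of $\|\cdot\|$. This gives
\[
\|y-\hat y\|_q\le\mu^{-1/q'}\|\rho\|_q\lesssim(K/\mu)^{r+1/q'}\varepsilon\|u\|_q\lesssim Z^\gamma\varepsilon\|u\|_q ,
\]
as claimed. \qed

\subsection{Sharpness: proof of Theorem~\ref{th:lower}}

We first construct a system with two time scales, in ratio $\lambda$, for which the loss is of order $\lambda^\gamma$. We then imitate it inside $\SK$, at small amplitude, with $\lambda$ much larger than $\kappa$.

Let $\lambda\ge2$, $g=\lambda^{-r-1}$ and $p=(a,b)\in[0,1]\times[-1,1]$. Let $e_1,\dots,e_r$ be the unit vectors of $\R^r$. Let $J$ be the shift with $Je_i=e_{i+1}$ and $Je_r=0$, and put $F(a)=-I+J-\lambda a\,e_re_r^\top$. Consider the LPV-SSA of order $r+2$
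\[
\Sigma^\lambda\ \left\{\begin{aligned}
\dot z&=F(a)z+a\,e_1u, & \dot w&=4\lambda(bz_r-w),\\
\dot v&=-(1+\lambda a)v+bw,\qquad & y&=z+gv\,e_r .
\end{aligned}\right.
\]
Its output satisfies
\begin{equation}\label{eq:ydot}
\dot y=F(a)y+a\,e_1u+gbw\,e_r .
\end{equation}

\emph{Step 1: $\Sigma^\lambda$ has a causal model of order $r$ with error at most $6g\lambda^{-\gamma}$.}
Define a row vector $f$, which depends only on the past of $p$, by
\[
\dot f=-4\lambda f-fF(a)+4\lambda b\,e_r^\top,\qquad f(0)=0 .
\]
In coordinates, $\dot f_r=-(4\lambda-1-\lambda a)f_r+4\lambda b$, and $\dot f_i=-(4\lambda-1)f_i-f_{i+1}$ for $i<r$. Hence $|f_r|\le2$ and $|f_1|\le2\lambda^{1-r}$. Direct differentiation shows that $\tilde w=w-fz$ satisfies
\[
\dot{\tilde w}=-4\lambda\tilde w-af_1u .
\]
The model is $\dot{\hat y}=(F(a)+gb\,e_rf)\hat y+a\,e_1u$, with output $\hat y$. By \eqref{eq:ydot}, $y-\hat y=\delta e_r$, where
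\[
\dot\delta=-(1+\lambda a-gbf_r)\delta+gb(\tilde w-gf_rv),\qquad|gbf_r|\le\tfrac12 .
\]
Since $\|v\|_q\le\|w\|_q\le\|z_r\|_q\le\|u\|_q$, the term containing $v$ contributes at most $4g^2\|u\|_q$ to $\|\delta\|_q$. The term containing $\tilde w$ contributes an integral operator acting on $u$, whose kernel is bounded in absolute value by
\[
2g\lambda^{1-r}a(s)\int_s^t\e^{-(t-\sigma)/2-\lambda\int_\sigma^ta-4\lambda(\sigma-s)}\,d\sigma
\le g\lambda^{-r}a(s)\,\e^{-(t-s)/2-\lambda\int_s^ta}.
\]
The integral of the right-hand side over $t$ is at most $2g\lambda^{-r}$. Its integral over $s$ is at most $g\lambda^{-r-1}$. By Schur's test, the $L^q$ gain is at most $2g\lambda^{-r-1/q'}=2g\lambda^{-\gamma}$. Since $g\le\lambda^{-\gamma}$, the claim follows.

\emph{Step 2: if $\lambda$ is large in terms of $r$, every LPV-SSA of order at most $r$ has error $\eta\gtrsim g$.}
Let its matrices be $\hat A,\hat B,\hat C,\hat D$. By adding unused states, we may assume that its order is $r$. Matrix norms in this step are Euclidean.

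For $j=0,\dots,r-1$, apply $p=(1,0)$, $u=1$ for one time unit, and then $p=(0,0)$, $u=0$ for $j$ time units. The system $\Sigma^\lambda$ reaches $w=v=0$ and $z=z^j=\e^{jF(0)}z^0$. Here $|z^0|\lesssim1$, and $z^0_1=1-1/\e$ because $r\ge2$. The matrix $X=[z^0\ \cdots\ z^{r-1}]$ factors as
\[
X=\Bigl(\sum_{i=1}^rz^0_iJ^{i-1}\Bigr)\Bigl[\frac{\e^{-j}j^{i-1}}{(i-1)!}\Bigr]_{1\le i\le r,\ 0\le j<r}.
\]
The first factor is bounded and triangular with diagonal $1-1/\e$. The second is a fixed scaled Vandermonde matrix. Hence $|X^{-1}|\lesssim1$. Let $\hat X$ be the matrix of the states reached by the reduced model in the same experiments.

Continue each experiment for one more time unit with $u=0$ and $p=(0,b)$, where $b\in\{-1,0,1\}$. Measure $t$ from the start of this interval. Then $|w-bz_r|\lesssim\e^{-4\lambda t}+1/\lambda$ and $|v|\lesssim1$. So \eqref{eq:ydot} gives
\[
y(t)=\e^{tG_b}z^j+O(g/\lambda),\qquad G_b=F(0)+gb^2e_re_r^\top .
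\]
Consequently, $Y_b(t)=\hat C(0,b)\e^{t\hat A(0,b)}\hat XX^{-1}$ satisfies
\[
\int_0^1|Y_b(t)-\e^{tG_b}|\,dt\lesssim\eta':=\eta+g/\lambda .
\]

We claim that $g\lesssim\eta'$. For this we may assume that $\eta'$ is below a small constant depending on $r$. Fix a smooth probability density $\varphi$ supported in $(0,1)$, so close to $0$ that $|\int\varphi\,\e^{tG_b}dt-I|\le1/4$. Since $|G_b|\le3$, this choice is independent of $\lambda$. Then $U_b=\int\varphi Y_b\,dt$ satisfies $|U_b-I|\le1/2$. In particular, $\hat X$ is invertible.

Put $\hat G_b=X\hat X^{-1}\hat A(0,b)\hat XX^{-1}$, so that $\dot Y_b=Y_b\hat G_b$. Integration by parts gives
\[
U_b\hat G_b=-\int\dot\varphi\,Y_b\,dt=-\int\dot\varphi\,\e^{tG_b}dt+O(\eta')=U_bG_b+O(\eta').
\]
Thus $\hat G_b=G_b+O(\eta')$. Since $\hat G_b$ is affine in $b$,
\[
2g=|G_1+G_{-1}-2G_0|\lesssim\eta+g/\lambda .
\]
This proves the claim, and for large $\lambda$ it gives $\eta\gtrsim g$.

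\emph{Step 3: imitation inside $\SK$.}
Let $N\ge1$ be an integer, and put $\lambda=\kappa N^2$ and $\nu=\kappa/8\ge4$. Slow down time in $\Sigma^\lambda$ by the factor $N$. This changes none of the errors above. With $\tau=t-s$ and $\vartheta=\int_s^ta$, define the kernels
\[
k_1=N^{-1}\e^{-\tau/N},\qquad k_2=k_1\,\e^{-8N\nu\vartheta},\qquad k_3=32N\nu\,\e^{-32N\nu\tau}.
\]
Each defines a causal operator of gain at most one. In operator notation,
\begin{equation}\label{eq:cascade}
z_i=k_1^i\,a\,u\quad(i<r),\qquad z_r=k_2k_1^{r-1}a\,u,\qquad v=k_2\,b\,k_3\,b\,z_r .
\end{equation}

We use the Laguerre polynomials $\mathcal L_l(x)=\sum_j\binom lj(-x)^j/j!$. For $x\ge0$ and $|\zeta|<1$ they satisfy \cite{Szego}
\[
|\mathcal L_l(x)|\le\e^{x/2},\qquad\sum_{l\ge0}\zeta^l\mathcal L_l(x)=(1-\zeta)^{-1}\e^{-x\zeta/(1-\zeta)} .
\]
Hence, for $H\ge1$, the function $\psi_H(x)=\e^{-x}\sum_{l<d}(1-1/H)^l\mathcal L_l(x)$ satisfies
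\[
|H\e^{-Hx}-\psi_H(x)|\le H(1-1/H)^d\e^{-x/2}.
\]
Replace the three kernels by
\[
\tilde k_1=\frac{\e^{-3\tau}}N\sum_{i<d}\frac{((3-1/N)\tau)^i}{i!},\qquad
\tilde k_2=\tilde k_1\frac{\psi_{8N}(\nu\vartheta)}{8N},\qquad
\tilde k_3=\nu\,\psi_{32N}(\nu\tau).
\]
We have $0\le\tilde k_1\le k_1$ and $\int_0^\infty(k_1-\tilde k_1)\,d\tau=(1-1/(3N))^d$. Therefore each $k_i-\tilde k_i$ has gain at most $64N\e^{-d/(32N)}$. Take
\[
d=\lceil32N\ln(64N/g^2)\rceil\lesssim N\ln(\kappa N).
\]
Making the replacement in \eqref{eq:cascade} then changes the input-output map by $O(g^2)$ in gain, uniformly in $p$.

Expand the polynomials. The new map is a linear combination of cascades of the elementary kernels
\[
\e^{-3\tau}\frac{\tau^i}{i!},\qquad\e^{-3\tau-\nu\vartheta}\frac{\tau^i}{i!}\frac{(\nu\vartheta)^j}{j!},\qquad\e^{-\nu\tau}\frac{(\nu\tau/2)^j}{j!},
\]
and each cascade feeds one output coordinate. The coefficients have absolute sum at most $\Delta_0=(r+1)\kappa\,6^{(r+2)d}$. The elementary kernels are realized, respectively, by the finite chains and grids
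\[
\dot x_i=-3x_i+x_{i-1},\qquad
\dot x_{ij}=-(3+\nu a)x_{ij}+x_{i-1,j}+\nu a\,x_{i,j-1},\qquad
\dot x_j=-\nu x_j+\tfrac\nu2x_{j-1}.
\]
Here the input is added to the equation of index zero, terms with a negative index are omitted, and the output is the last state. Consecutive blocks of a cascade are linked by a coefficient $1$ or $b$. So each cascade is an LPV-SSA.

In every column of its state matrix, the diagonal entry plus the absolute values of the other entries is at most $-1$. The absolute column sum is at most $5+2\nu\le\kappa$. Hence each cascade satisfies \eqref{eq:class} in the $\ell^1$ norm. So does a parallel connection of such cascades, if their inputs are weighted by coefficients of absolute sum at most one. Thus, for each $\Delta\ge\Delta_0$, the new map divided by $\Delta$ is realized by some $\Sigma\in\SK$.

\emph{Step 4: choice of parameters.}
By Steps 1--3, this $\Sigma$ has a causal model of order $r$ with error at most $c'g\lambda^{-\gamma}/\Delta$, where $c'$ depends only on $r$. If $N$ is large in terms of $r$, then every LPV-SSA of order at most $r$ has error $\gtrsim g/\Delta$.

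Set $\Delta=c'g\lambda^{-\gamma}/\varepsilon$. There is $c''\ge1$, depending only on $r$, such that $\Delta\ge\Delta_0$ whenever $\ln(1/\varepsilon)\ge c''N\ln(\kappa N)$. For $L\ge4$, this holds with
\[
N=\Bigl\lfloor\frac{L}{2c''\ln(\kappa L)}\Bigr\rfloor .
\]
If $\varepsilon\le\kappa^{-c_r}$ and $c_r$ is large enough, then $L\ge4$ and $N$ is as large as required. The causal model now has error at most $\varepsilon$. Every LPV-SSA of order at most $r$ has error $\gtrsim(\kappa N^2)^\gamma\varepsilon\gtrsim(Z/\ln^2Z)^\gamma\varepsilon$. \qed

\subsection{Manifest behaviors: proof of Theorem~\ref{th:behav}}

Fix $T$, put $\bar p(t)=p(T-t)$, and consider the dual system
\[
\dot\zeta=A(\bar p)^\top\zeta+C(\bar p)^\top v,\qquad\zeta(0)=0,
\]
with the dual norm $|\cdot|_*$. Let $y=\Y_{\Sigma,x}(u,p)$. Differentiating $\zeta(T-t)^\top x(t)$ gives
\begin{equation}\label{eq:dual}
\int_0^Tv(T-t)^\top\bigl(y-D(p)u\bigr)(t)\,dt=\zeta(T)^\top x+\int_0^T\zeta(T-t)^\top B(p(t))u(t)\,dt .
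\end{equation}

Let $\bar p$ be a test signal, extend $p$ by a constant, and take the corresponding subspace $\mathcal W$. Every $(r+1)$-dimensional space of piecewise constant dual inputs contains some $v$ with $\|v\|_{q'}=1$ such that $v(T-\cdot)$ annihilates $\mathcal W$. For this $v$, identity \eqref{eq:dual} with $u=0$ gives $|\zeta(T)|_*\le\varepsilon$. Hence Corollary~\ref{cor:core} applies to the dual system with exponent $q'$. Its residual satisfies
\[
\|\rho\|_{q'}\lesssim\kappa^{r+1/q}\varepsilon\,\|v\|_{q'}
\]
for all $v$ and all scheduling signals. The reduced dual system is stable, so $\Sigma_\Pi$ is stable by transposition.

Let $\hat\zeta\in\operatorname{im}\Pi^\top$ be the reduced dual state, and let $\hat y=\Y_{\Sigma_\Pi,\Pi x}(u,p)$. Since $\hat\zeta^\top\Pi=\hat\zeta^\top$ and $\Pi\hat x=\hat x$, identity \eqref{eq:dual} also holds with $(\hat y,\hat\zeta)$ in place of $(y,\zeta)$. By \eqref{eq:duhamel} and \eqref{eq:class}, both $|\zeta(T)-\hat\zeta(T)|_*$ and $\|\zeta-\hat\zeta\|_{q'}$ are at most $\|\rho\|_{q'}$. Subtracting the two identities, we obtain
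\[
\Bigl|\int_0^Tv(T-t)^\top(y-\hat y)(t)\,dt\Bigr|\lesssim\kappa^{r+1/q}\varepsilon\,\|v\|_{q'}\,(|x|+\|u\|_q).
\]
Taking the supremum over $v$ and $T$ proves the theorem. \qed

\subsection{Preview: proof of Theorem~\ref{th:preview}}

Let $\PP$ be the set of symmetric, tridiagonal, positive semidefinite $n\times n$ matrices $S$ of trace at most one. Define $\Sigma_n$ by
\[
A(S)=-\kappa I+(\kappa-1)S,\qquad B=e_1,\qquad C=e_n^\top,\qquad D=0 .
\]
It satisfies \eqref{eq:class} in the Euclidean norm.

\emph{The model with preview.}
Put $\ell=(n-1)/(20\kappa)$, and let $n$ be so large that $\ell\ge1$. A product of fewer than $n-1$ tridiagonal matrices has zero $(n,1)$ entry. The Peano--Baker series therefore gives
\[
|C\Phi_p(t,s)B|\le\frac{(\kappa(t-s))^{n-1}}{(n-1)!}\le\e^{1-n}\qquad(0\le t-s\le2\ell).
\]
Let $I_j=[j\ell,(j+1)\ell)$, and let $\Phi_j$ be the transition matrix across $I_j$. The two largest eigenvalues of $A(S)$ have sum at most $-\kappa$. So the second exterior power of $\Phi_j$ has norm at most $\e^{-\kappa\ell}$, and the second singular value of $\Phi_j$ is at most $\sigma=\e^{-(n-1)/40}$. Let $\hat\Phi_j$ be the leading term of a singular value decomposition of $\Phi_j$.

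Define the model by the following causal kernel. For $s\in I_i$ and $t\in I_j$, it is zero if $j\le i+1$, and otherwise it equals
\[
C\,\Phi_p(t,j\ell)\,\hat\Phi_{j-1}\cdots\hat\Phi_{i+1}\,\Phi_p((i+1)\ell,s)\,B .
\]
It differs from the true kernel by at most $\e^{1-n}$ in the first case, and by at most $(j-i-1)\sigma\e^{-(j-i-2)\ell}$ in the second. By Schur's test, the error is at most $\varepsilon_n=c\,n\,\e^{-n/40}$ for an absolute constant $c$.

Suppose that $u$ vanishes after $T\in I_j$. Consider its parts on $I_j$, on $I_{j-1}$, and before $I_{j-1}$. They affect the output after $T$ only through the rank-one matrices $\hat\Phi_{j+1}$, $\hat\Phi_j$ and $\hat\Phi_{j-1}$, respectively. Three linear functionals of $u$ thus determine that output, so (M1) and (M2) hold with $r=3$.

\emph{The lower bound.}
Choose $\alpha\in(0,1)$ with $\alpha^4>\e^{-\theta/40}$. For $1\le j<n$, let $U_j$ be the transition matrix obtained by applying $S=w_lw_l^\top$ for time $\tau$, successively for $l=1,\dots,M$, where
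\[
w_l=\cos\Bigl(\frac{l\pi}{2M}\Bigr)e_j+\sin\Bigl(\frac{l\pi}{2M}\Bigr)e_{j+1}.
\]
Each factor of $U_j$ equals $\e^{-\kappa\tau}I+(\e^{-\tau}-\e^{-\kappa\tau})w_lw_l^\top$. Hence $U_j$ is entrywise nonnegative, it mixes only the coordinates $j$ and $j+1$, and
\[
e_{j+1}^\top U_je_j\ge\Bigl((\e^{-\tau}-\e^{-\kappa\tau})\cos\frac\pi{2M}\Bigr)^M .
\]
Choose $M$ large, then $\tau$ small, and then $\kappa$ large, so that the right-hand side is at least $\alpha$. These choices do not depend on $n$.

For $1\le i,j\le4$, perform the following experiment. Apply $S=0$ and $u=1$ for one time unit, and set $u=0$ afterwards. Apply the schedulings for $U_1,\dots,U_{j-1}$, and then those for $U_i,\dots,U_{n-1}$. Finally, integrate the output over one time unit with $S=0$. With $c_0=(1-\e^{-\kappa})/\kappa$, the result is
\[
H_{ij}=c_0^2\,(e_n^\top U_{n-1}\cdots U_i)(U_{j-1}\cdots U_1e_1).
\]
We have $H_{ij}=0$ for $j<i$, $H_{ii}\ge c_0^2\alpha^n$ and $|H_{ij}|\le1$.

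Consider an LPV-SSA of order at most $3$ with error $\eta\le1$. For it, the same experiments give a matrix of rank at most $3$ which is within $\eta$ of $H$ in every entry. Therefore $c_0^8\alpha^{4n}\le\det H\lesssim\eta$. By the choice of $\alpha$, this gives $\eta\ge\varepsilon_n^\theta$ for all large $n$. \qed

\section{Conclusions}

For stable continuous-time LPV-SSAs, the absence of a trade-off between dimension and dependence extends from exact to approximate realization, uniformly in the order of the plant. Against causal models of order $r$, static affine dependence costs at most a factor $c_r(\kappa\ln^2(\e^2/\varepsilon))^{r+1-1/q}$, and for $r\ge2$ this exponent cannot be lowered. No such bound holds in discrete time or against models with preview. It remains open to find the optimal exponent for $r=1$, the true growth of $c_r$, an efficient way to compute the projection in Theorem~\ref{th:upper}, and a counterpart for rate-bounded scheduling.

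\end{document}
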